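\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trsp}{^\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{An optimal performance-based penalty\\ for mean-CVaR portfolio optimization\\ with smooth return densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
El Karoui, Lim and Vahn asked whether data-driven mean-CVaR optimization has an optimal penalty function. We answer this question in the second-order minimax sense. There are $n$ iid observations of $p$ assets, $p/n\to0$, and the mean constraint is dualized. Zero-cost portfolios have sub-Gaussian returns. The return density satisfies boundedness and nondegeneracy conditions, and its Fisher information of order $s\ge2$ is at most $Q$. We construct a penalty on the scenarios whose loss is close to the Value-at-Risk, which can be implemented with two linear programs. Uniformly over these distributions, it lowers the expected (capped) regret of the empirical solution at CVaR level $\beta$ by at least
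\[
(1-o(1))\,\frac{Q^{-1/(2s)}}{4s\sin(\pi/2s)\,(1-\beta)}\Big(\frac{p-1}{n}\Big)^{1+1/(2s)}.
\]
Over sufficiently large regularity classes, no decision rule guarantees a gain of larger order. When $p\to\infty$, no rule guarantees a larger constant over all these classes. If $p\ge n^{1/4}$, an in-sample criterion tunes the penalty and attains the same gain, without knowledge of $Q$ and for all $s$ in any fixed finite range.

\section{Introduction}

Conditional Value-at-Risk (CVaR) is a convenient objective for portfolio selection, since its empirical version is minimized by a linear program \cite{RU}. The resulting portfolio, however, is determined by a small number of tail scenarios and is unreliable out of sample \cite{LSV}. Norm penalties are one remedy \cite{PCK}. El Karoui, Lim and Vahn \cite{ELV} proposed another, performance-based regularization (PBR), in which the penalty is computed from the in-sample returns of the portfolio; see also \cite{BEL}. They penalized sample variances and supported this choice by a central limit theorem and simulations. In their Section~3.1 they left open how penalties should be compared, and whether an optimal one exists.

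Later work shows that the question is one of second order. Without side information, regularized and robust variants of empirical optimization do not improve its leading $1/n$ regret \cite{Lam,LW}. First-order gains rest on extra structure, for example several risk criteria having the same population solution \cite{ELV,ZY}. For smooth objectives, variance-type corrections can give a gain of order $n^{-2}$, but the sign of the required correction depends on the unknown distribution \cite{GKL}.

The CVaR objective has a kink, and this leaves much more room. Rounding the kink is a known computational device \cite{ACL}. It is also known to lower the variance of sample quantiles \cite{Falk} and of quantile regression estimators \cite{KS,FGH}; growing dimension is treated in \cite{HPTZ}. These works analyze particular smoothed estimators. To our knowledge, no bound over all decision rules is available for the second-order regret of CVaR optimization or quantile regression. Such bounds exist for a bounded normal mean \cite{Levit,Bickel}, a univariate distribution function \cite{GL} and a semiparametric shift \cite{DGT}, and we follow their method of proof for our lower bound.

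In this paper we determine how much can be gained over the empirical mean-CVaR solution, uniformly over a smoothness class, and we give a penalty that achieves this gain. The class is defined by a Fisher information of order $s$, together with the regularity assumptions of Sec.~\ref{sec:markets}, which include sub-Gaussian returns for zero-cost portfolios. The order of the gain is $(p/n)^{1+1/(2s)}$ whenever $p/n\to0$. For twice differentiable densities and fixed $p$, the setting of \cite{ELV}, this is $n^{-5/4}$. The constant is sharp as $p\to\infty$ and the regularity class is enlarged.

The gain has a simple form because three quantities are governed by one matrix, the second moment of returns on the Value-at-Risk (VaR) hyperplane. They are the curvature of CVaR, the variance that the penalty removes, and the worst bias that it introduces. The matrix cancels from the regret. As a result, neither the optimal penalty nor its guaranteed gain involves the covariance of returns, the optimal portfolio or the density at VaR. The same cancellation gives a tuning criterion in the style of Akaike \cite{Akaike} that needs no density estimate.

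Sec.~\ref{sec:setup} sets up the problem. Sec.~\ref{sec:pbr} defines the penalty and states the three main theorems. Sec.~\ref{sec:theory} gives a second-order formula for a family of penalties and derives the optimal one from it. The remaining proofs are in the appendices.

\section{Mean-CVaR portfolio optimization}\label{sec:setup}

\textbf{Notations.} We write $d=p-1$, $\kappa=p/n$ and $\tau=1/(1-\beta)$. The symbol $\|\cdot\|$ is the Euclidean norm, the operator norm or the $L^2(\R)$ norm, as appropriate, and $\|x\|_A^2=x\trsp Ax$. All limits are taken as $\kappa\to0$, with $p\ge2$ fixed or growing. Constants $C$, $c_0$ and the $O$ and $o$ terms may depend on fixed parameters such as $\beta,\lambda,K,s,Q$ and the shape of the penalty. They never depend on $p$, $n$ or the distribution.

\subsection{Setup}

Let $X\in\R^p$ be the vector of returns, with law $P$ and mean $\mu$. Fix $\beta\in(1/2,1)$ and $\lambda\ge0$. As in the asymptotic theory of \cite{ELV}, the mean constraint is moved into the objective. Put
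\[
m_{\alpha,w}(x)=\alpha+\tau(-w\trsp x-\alpha)^+-\lambda w\trsp x,\qquad M(\alpha,w)=\E\, m_{\alpha,w}(X).
\]
By \cite{RU}, $F(w):=\min_\alpha M(\alpha,w)=CVaR(-w\trsp X;\beta)-\lambda w\trsp\mu$. We assume that the population problem has a solution,
\begin{equation}\tag{CVaR-pop}
(\alpha^*,w^*)\in\operatorname{argmin}\{M(\alpha,w):\ w\trsp1_p=1\}.
\end{equation}
Given iid observations $X_1,\dots,X_n$, let $M_n(\alpha,w)=n^{-1}\sum_im_{\alpha,w}(X_i)$. The empirical solution is
\begin{equation}\tag{CVaR-emp}\label{emp}
(\hat\alpha_0,\hat w_0)\in\operatorname{argmin}\{M_n(\alpha,w):\ w\trsp1_p=1\}.
\end{equation}
A \emph{rule} $\hat w$ is any measurable map from the sample to fully invested portfolios. Its risk is
\[
R_n(\hat w;P)=\E\min\{F(\hat w)-F(w^*),\,1\}.
\]
We cap the regret because \eqref{emp} can be unbounded. A rule may return any portfolio when its program has no solution, and any solution when there are several.

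\subsection{The class of markets}\label{sec:markets}

Choose a $p\times d$ matrix $B$ with $B\trsp1_p=0$ such that $V=B\trsp X$ has identity covariance; we assume this is possible. The entries of $V$ are returns of zero-cost portfolios. Let
\[
Z=(1,\,V-\E V)\in\R^p,\qquad Y=-w^{*\top}X-\alpha^*,
\]
and let $f(y|z)$ be the conditional density of $Y$ given $Z$. Primes on $f$ refer to $y$. For an integer $s\ge2$, define
\[
J_s(P)=\E\int\frac{f^{(s)}(y|Z)^2}{f(y|Z)}\,dy,
\]
with $J_s=\infty$ unless $f^{(s-1)}$ exists and is locally absolutely continuous. Adding a constant to all returns shifts $Y$ and leaves $Z$ unchanged. So $J_s$ is the Fisher information of order $s$ for a common shift of the returns, and it does not depend on $w^*$. For $X\sim\mathcal N(\mu,\Sigma)$ it equals $s!/\sigma^{2s}$, where $\sigma^2=1/(1_p\trsp\Sigma^{-1}1_p)$.

Let $\cP_K$ be the set of laws of an integrable $X$ that satisfy the following.

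\smallskip
\emph{Assumption 1.} $\E\exp\{(a\trsp Z)^2/K^2\}\le2$ for every unit vector $a$.

\emph{Assumption 2.} $f\le K$, $|f'|\le K$ and $J_2(P)\le K$.

\emph{Assumption 3.} $\E[ZZ\trsp f(0|Z)]\succeq I/K$.
\smallskip

\noindent Let $\cP_K(s,Q)=\{P\in\cP_K:J_s(P)\le Q\}$. We assume no ellipticity, no independence across assets and no regression model. The component common to all assets may have heavy tails.

\subsection{Estimation risk of the empirical solution}

Let $\psi(y)=\lambda+\tau1\{y>0\}$, let $e_1$ be the first coordinate vector, and set
\[
H=\tau\E[ZZ\trsp f(0|Z)],\qquad \Gamma=H^{-1}-e_1e_1\trsp/H_{11},\qquad \Omega=Cov(Z\psi(Y)).
\]
Note that $0\preceq\Gamma\preceq H^{-1}$ and $\tr(\Gamma H)=d$.

\begin{proposition}\label{prop:emp}
Uniformly over $P\in\cP_K$,
\[
R_n(\hat w_0;P)=\frac{\tr(\Gamma\Omega)}{2n}+O(\kappa^{4/3}).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:emp}.
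\end{proof}

We judge a rule by the improvement on this risk that it can guarantee.

\begin{definition}
The \emph{uniform gain} of a rule $\hat w$ is
\[
\cG_n(\hat w;s,Q,K)=\inf_{P\in\cP_K(s,Q)}\big[R_n(\hat w_0;P)-R_n(\hat w;P)\big].
\]
\end{definition}

\section{Performance-based regularization}\label{sec:pbr}

\subsection{The penalty}

Call an even function $g$ a \emph{shape} if it is $C^3$ on $[0,\infty)$, it decays exponentially together with its first three derivatives, and $g'(0+)=-1/2$. We set $g'(0)=1/2$. For a bandwidth $h>0$, consider
\begin{equation}\tag{CVaR-pen}\label{pen}
\min_{\alpha,\ w\trsp1_p=1}\ M_n^h(\alpha,w):=M_n(\alpha,w)+\frac{\tau h}{n}\sum_{i=1}^ng\Big(\frac{-w\trsp X_i-\alpha}{h}\Big).
\end{equation}
The penalty depends on the portfolio only through its in-sample losses, and it acts on those near the threshold $\alpha$. The kink of $g$ cancels the kink of $M_n$, so $M_n^h$ is continuously differentiable. It need not be convex. We therefore also consider the linear program
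\begin{equation}\tag{CVaR-lin}\label{lin}
\min_{\alpha,\ w\trsp1_p=1}\ M_n(\alpha,w)+\nabla M_n^h(\hat\alpha_0,\hat w_0)\trsp(\alpha,w).
\end{equation}
A \emph{PBR solution} is a solution of either \eqref{pen} or \eqref{lin}. All our results hold for both choices.

Let $g_s$ be the function with Fourier transform
\begin{equation}\label{gs}
\int g_s(t)e^{-i\xi t}dt=\frac{\xi^{2s-2}}{1+\xi^{2s}},\qquad\text{so that}\qquad C_s:=g_s(0)=\frac{1}{2s\sin(\pi/2s)}.
\end{equation}
By residues, $g_s$ is a finite sum of damped exponentials in $|t|$. Its distributional second derivative has transform $(1+\xi^{2s})^{-1}-1$, so $g_s'$ jumps by $-1$ at zero. Hence $g_s$ is a shape. Its ordinary second derivative is the equivalent kernel of spline smoothing \cite{Silverman}. For example,
\[
g_2(t)=\tfrac12e^{-|t|/\sqrt2}\cos\big(|t|/\sqrt2+\pi/4\big).
\]
Finally, put
\[
h_s=\Big(\frac{d}{nQ}\Big)^{1/(2s)},\qquad \cG_n^*(s,Q)=\frac{C_s}{2(1-\beta)}\,\frac dn\,h_s .
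\]

\begin{theorem}\label{thm:upper}
Fix an integer $s\ge2$ and $Q,K>0$. As $p/n\to0$, the PBR solution $\hat w$ with shape $g_s$ and bandwidth $h_s$ satisfies
\[
\cG_n(\hat w;s,Q,K)\ge(1-o(1))\,\cG_n^*(s,Q).
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{sec:opt}.
\end{proof}

\subsection{Optimality among all rules}

Let $j_d$ be the first positive zero of the Bessel function of order $d/2-1$, and let $\gamma_d=4j_d^2/d^2$. Then $\gamma_d\to1$ as $d\to\infty$.

\begin{theorem}\label{thm:lower}
Fix an integer $s\ge2$ and $Q,\varepsilon>0$. There is $K_0=K_0(\beta,\lambda,s,Q,\varepsilon)$ such that for every $K\ge K_0$, as $p/n\to0$,
\[
\sup_{\hat w}\ \cG_n(\hat w;s,Q,K)\le(1+\varepsilon+o(1))\,\gamma_d^{1/(2s)}\,\cG_n^*(s,Q),
\]
where the supremum is over all rules.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor}
If $p\to\infty$ and $p/n\to0$, then both the lower and the upper limit of
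\[
\sup_{\hat w}\cG_n(\hat w;s,Q,K)\big/\cG_n^*(s,Q)
\]
tend to $1$ as $K\to\infty$. The PBR solution of Theorem \ref{thm:upper}, which does not use $K$, attains this value.
\end{corollary}

\textbf{Remark 1 -- Scope of the bound.}
Theorem \ref{thm:lower} covers variance penalties, norm penalties, robust formulations and the Markowitz substitute of \cite{ELV}, with any data-driven tuning. Such rules may do better than ours at particular distributions, but not uniformly. For fixed $p$ we obtain the exact order, and the constant only up to the factor $\gamma_d^{1/(2s)}$. This factor is about $1.25$ for $p=10$ and $s=2$.

\subsection{Choosing the penalty from the data}

Fix an integer $\bar s\ge2$ and let $\epsilon_n=1/\log(1/\kappa)$. Let $\mathcal J$ be the set of pairs $(s,h)$ with $2\le s\le\bar s$ and
\[
h\in\{\kappa^{3/10}(1+\epsilon_n)^i:\ i=0,1,\dots\},\qquad h\le\kappa^{1/(2\bar s+1)}.
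\]
For each pair compute the PBR solution $(\hat\alpha_{s,h},\hat w_{s,h})$ with shape $g_s$ and bandwidth $h$. Let $\hat w^{\rm ad}$ be the portfolio of the pair that minimizes
\begin{equation}\label{crit}
(1+\epsilon_n)\big[M_n(\hat\alpha_{s,h},\hat w_{s,h})-M_n(\hat\alpha_0,\hat w_0)\big]-(1-\epsilon_n)\,\frac{C_s\,d\,h}{(1-\beta)n}.
\end{equation}
The first term is the in-sample cost of the penalty. The second is a credit for the overfitting that it removes, and this credit does not depend on $P$.

\begin{theorem}\label{thm:adapt}
Suppose $p/n\to0$ and $p\ge n^{1/4}$. Then for every $s\in\{2,\dots,\bar s\}$ and all $Q,K>0$,
\[
\cG_n(\hat w^{\rm ad};s,Q,K)\ge(1-o(1))\,\cG_n^*(s,Q).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:adapt}.
\end{proof}

\section{Theory}\label{sec:theory}

\textbf{Notations.} We write $\mathbb P_n$ for the sample average. The relation $U\prec W$, or $U=O_\prec(W)$, means the following: for all $\eta,D>0$ and all small enough $\kappa$, we have $\|U\|\le\kappa^{-\eta}W$ with probability at least $1-\kappa^D$, uniformly over $\cP_K$. If $U$ and $W$ depend on a parameter, the bound holds on one event for all its values. Probabilities of suprema are read as outer probabilities.

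\subsection{Preliminaries}

For the analysis write $w=w^*+Bv$, $\alpha=\alpha^*+a-v\trsp\E V$ and $\theta=(a,v)$. Then $-w\trsp X-\alpha=Y-\theta\trsp Z$, and up to an additive constant
\[
m_{\alpha,w}(X)=c\trsp\theta+\rho(Y-\theta\trsp Z),\qquad\rho(y)=\tau y^++\lambda y,
\]
with a nonrandom vector $c$. The population solution is $\theta=0$, so $c=\E[Z\psi(Y)]$ and $\|c\|\le C$. We regard $M$, $M_n$ and $M_n^h$ as functions of $\theta$, and write $\reg(\theta)=F(w)-F(w^*)$.

Let $g''$ denote the ordinary second derivative of a shape away from zero, so that $\int g''=1$. Define $\psi_0=\psi$ and
\[
\psi_h(y)=\psi(y)+\tau g'(y/h)=\int\psi(y-ht)g''(t)\,dt.
\]
For $h\ge0$ put
\[
\Psi_{n,h}(\theta)=\mathbb P_n[Z\psi_h(Y-\theta\trsp Z)]-c,\qquad\Psi_h=\E\Psi_{n,h},\qquad G_h=\Psi_{n,h}-\Psi_h.
\]
For $h>0$ we have $\Psi_{n,h}=-\nabla M_n^h$ and $\Psi_{n,h}(0)=S+\Delta$, where
\[
S=G_0(0),\qquad\Delta=\tau\mathbb P_n[Zg'(Y/h)],\qquad b=\E\Delta.
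\]
For $h=0$ we set $b=0$.

\begin{lemma}\label{lem:pop}
Let $P\in\cP_K$ and $0\le h\le1$. Then $\|b\|\le Ch^2$ and
\begin{align}
&\Psi_h(\theta)=b-H\theta+O(\|\theta\|^2+h^{3/2}\|\theta\|),\label{P1}\\
&M(\theta)-M(0)\ge c_0\min(\|\theta\|,\|\theta\|^2),\label{P2}\\
&\reg(\theta)=\tfrac12\|H\theta\|_\Gamma^2+O(\|\theta\|^3)\quad\text{for }\|\theta\|\le c_0.\label{P3}
\end{align}
If $h>0$ and $u$ is a fixed function with $\int(1+|t|)|u(t)|dt<\infty$, then
\begin{equation}\label{P4}
\tau\E[ZZ\trsp u(Y/h)]=hH\textstyle\int u+O(h^2).
\end{equation}
\end{lemma}
\begin{proof}
Substitute $y=ht$ and use $|f(ht|z)-f(0|z)|\le Kh|t|$ and $\E ZZ\trsp=I$. This gives \eqref{P4}. Taking the first column with $u=g'$, whose integral is zero, gives the bound on $b$.

The Hessian of $M$ is $H(\theta)=\tau\E[ZZ\trsp f(\theta\trsp Z|Z)]$. By Assumptions 1 and 2 it is $C$-Lipschitz in operator norm. Hence $M(\theta)-M(0)=\frac12\theta\trsp H\theta+O(\|\theta\|^3)$, and \eqref{P2} follows from Assumption 3 and convexity. By \eqref{P2}, for small $v$ the minimum over $a$ is attained at $|a|\le C\|v\|$. Since $\min_a\theta\trsp H\theta=\|H\theta\|^2_\Gamma$, we get \eqref{P3}.

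The derivative of $-\Psi_h$ is $\int H(\theta+hte_1)g''(t)dt$, which is also $C$-Lipschitz. Two integrations by parts give
\[
\int f(ht|z)g''(t)dt-f(0|z)=h\int f''(y|z)g(y/h)dy.
\]
By Cauchy--Schwarz, the derivative at $\theta=0$ therefore differs from $H$ by at most
\[
\tau hJ_2^{1/2}\sup_{\|a\|=1}\big(\E[(a\trsp Z)^4g(Y/h)^2]\big)^{1/2}\le Ch^{3/2}.
\]
This proves \eqref{P1}.
\end{proof}

\begin{lemma}\label{lem:proc}
Uniformly in $\theta,\theta'\in\R^p$ and $h\in\{0\}\cup[\kappa,1]$:
\begin{enumerate}
\item[(a)] $G_h(\theta)\prec\kappa^{1/2}$, and $\sup_\theta\|G_h(\theta)\|$ has bounded moments of every order;
\item[(b)] $G_0(\theta)-G_0(\theta')\prec(\kappa\|\theta-\theta'\|)^{1/2}+\kappa$;
\item[(c)] for $h>0$, $G_h(\theta)-G_h(0)\prec(\kappa/h)^{1/2}\|\theta\|$ and $\Delta-b\prec(\kappa h)^{1/2}$;
\item[(d)] every subgradient of $M_n$ at $\theta$ equals $-\Psi_{n,0}(\theta)+O_\prec(\kappa)$.
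\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:proc}.
\end{proof}

\subsection{Second-order risk of a penalty}

In this subsection we fix a shape $g$ and $\nu\in(0,3/10)$, and we take
\[
\kappa^{3/10}\le h\le\kappa^\nu,\qquad\zeta^2=\kappa h+\|b\|^2,\qquad\nu_0=\min(1/40,\nu/2).
\]
Let $\hat\theta_0$ be the empirical solution and $\hat\theta_h$ a PBR solution.

\begin{lemma}\label{lem:pen}
Uniformly in $h$,
\begin{align}
\reg(\hat\theta_h)&=\tfrac12\|S+\Delta\|_\Gamma^2+O_\prec(\kappa^{\nu_0}\zeta^2),\label{out}\\
M_n(\hat\theta_h)-M_n(\hat\theta_0)&=\tfrac12\|\Delta\|_{H^{-1}}^2+O_\prec(\kappa^{\nu_0}\zeta^2).\label{in}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:pen}.
\end{proof}

\begin{proposition}\label{prop:second}
Uniformly in $h$ and $P\in\cP_K$, the PBR solution $\hat w$ satisfies
\[
R_n(\hat w_0;P)-R_n(\hat w;P)=\frac{\tau dh}{2n}\big(2g(0)-\|g'\|^2\big)-\frac12\|b\|_\Gamma^2+o(\zeta^2).
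\]
\end{proposition}
\begin{proof}
Apply \eqref{P4} with $u=\psi g'$, whose integral is $-\tau g(0)$, and with $u=(g')^2$. Since $\E S=0$, $\|b\|\le Ch^2$ and $\tr(\Gamma H)=d$,
\begin{equation}\label{mom}
\E[S\trsp\Gamma\Delta]=-\frac{\tau dh}{n}g(0)+O(\kappa h^2),\qquad
Cov(\Delta)=\frac1n\big(\tau h\|g'\|^2H+O(h^2)\big).
\end{equation}
Take expectations in \eqref{out}. The exceptional event is negligible, because the regret is capped and $S$ and $\Delta$ have bounded moments by Lemma \ref{lem:proc}(a). Finally, $\E\|S\|^2_\Gamma=\tr(\Gamma\Omega)/n$ and $\kappa^{4/3}=o(\kappa h)$, so Proposition \ref{prop:emp} completes the proof.
\end{proof}

\subsection{The optimal shape}\label{sec:opt}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $g=g_s$. Let $k$ be the function with Fourier transform $(i\xi)^{1-s}\xi^{2s-2}/(1+\xi^{2s})$, so that $k^{(s)}=g'$. This transform is rational without real poles, so $k,\dots,k^{(s)}$ decay exponentially. By Plancherel's theorem and \eqref{gs},
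\begin{equation}\label{planch}
\|g'\|^2+\|k\|^2=\frac1{2\pi}\int\frac{\xi^{4s-2}+\xi^{2s-2}}{(1+\xi^{2s})^2}\,d\xi=C_s.
\end{equation}
For $a\in\R^p$, integrating by parts $s$ times gives
\[
a\trsp b=(-h)^s\tau\,\E\Big[a\trsp Z\int f^{(s)}(y|Z)\,k(y/h)\,dy\Big].
\]
There are no boundary terms: $f^{(s)}(\cdot|Z)\in L^2$ almost surely, so the lower derivatives grow at most polynomially. By Cauchy--Schwarz and \eqref{P4},
\[
(a\trsp b)^2\le\tau^2h^{2s}Q\,\E[(a\trsp Z)^2k(Y/h)^2]\le\tau h^{2s+1}Q\,\|k\|^2(1+Ch)\,a\trsp Ha.
\]
Choosing $a=H^{-1}b$, we obtain
\begin{equation}\label{bias}
\|b\|_\Gamma^2\le\|b\|_{H^{-1}}^2\le\tau h^{2s+1}Q\,\|k\|^2(1+Ch).
\end{equation}
For $h=h_s$ we have $h^{2s}Q=d/n$, and hence $\zeta^2\le C\kappa h$. Proposition \ref{prop:second} applies with $\nu=1/(2s+1)$. The gain is at least
\[
\frac{\tau dh}{2n}\big(2C_s-\|g'\|^2-\|k\|^2-o(1)\big),
\]
which is $(1-o(1))\cG_n^*(s,Q)$ by \eqref{planch}.
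\end{proof}

\subsection{Example. A Gaussian market}

Let $X$ be Gaussian with equal means and minimum variance $\sigma^2$. Take $\lambda=0$, $s=2$ and $Q=J_2=2/\sigma^4$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The leading term in Proposition \ref{prop:emp} is $d\sigma/(2n\varphi(\Phi^{-1}(\beta)))$. The ratio of $\cG_n^*$ to this term is
\[
\frac{\varphi(\Phi^{-1}(\beta))}{2\sqrt2\,(1-\beta)}\Big(\frac d{2n}\Big)^{1/4}.
\]
At $p=10$, $n=250$ and $\beta=0.95$, the values used in \cite{ELV}, the ratio is about $0.27$. This evaluates leading terms only and is not a finite-sample guarantee. It does indicate that the second-order term need not be small at realistic sample sizes.

\section{Conclusion}

Over the smoothness classes considered here, mean-CVaR optimization has a second-order optimal penalty. It is a sample average, it acts on the scenarios near VaR, and it can be implemented by linear programming. Its guaranteed gain has the best possible order whenever $p/n\to0$, and the best possible constant for many assets in the sense of Corollary \ref{cor}. When $p\ge n^{1/4}$ it can be tuned in sample. We have not determined the exact constant for fixed $p$. Tuning with few assets, heavy-tailed zero-cost portfolios and the regime where $p/n$ stays positive are also left open.

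\appendix

\section{Proof of Lemma \ref{lem:proc}}\label{app:proc}

Let $\mathcal A$ consist of the whole $(y,z)$-space and all intersections of two open or closed half-spaces in it. We first show that, uniformly in $A\in\mathcal A$,
\begin{equation}\label{vc}
(\mathbb P_n-\E)[ZZ\trsp1_A]\prec(\kappa P(A))^{1/2}+\kappa .
\end{equation}
Put $\Lambda=\log(1/\kappa)$. By Sauer's lemma, $\mathcal A$ picks out at most $e^{Cp\Lambda}$ subsets of the sample. Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Then $\|T\|\le2\max_{a\in\mathcal N}|a\trsp Ta|$ for symmetric matrices $T$. Let
\[
L=\max_{|I|=p}\frac1p\Big\|\sum_{i\in I}Z_iZ_i\trsp\Big\|.
\]
For fixed $a$ and $I$, Assumption 1 gives $P(\sum_{i\in I}(a\trsp Z_i)^2>K^2x)\le2^pe^{-x}$. A union bound then gives $\|L\|_{L^q}\le C_q\Lambda$ for every $q\ge1$.

Let $D_r$ be the supremum of the norm of the left side of \eqref{vc} over $P(A)\le r$. Since the first coordinate of $Z$ is $1$, each such $A$ contains at most $n(r+D_r)$ sample points. Symmetrize with Rademacher signs and condition on the data. For $a\in\mathcal N$, the $p$ largest of the numbers $(a\trsp Z_i)^2$ sum to at most $pL$, and each of the others is at most $L$. Apply Hoeffding's inequality to the others and take a union bound over $a$ and the subsets. This gives
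\[
\|D_r\|_{L^q}\le C_q\big\|L\kappa+L\{\kappa\Lambda(r+D_r)\}^{1/2}\big\|_{L^q}
\le C_q\big[\kappa\Lambda+\{\kappa\Lambda^3(r+\|D_r\|_{L^q})\}^{1/2}\big].
\]
The left side is finite, so $\|D_r\|_{L^q}\le C_q\Lambda^3\{(\kappa r)^{1/2}+\kappa\}$. Markov's inequality and a union bound over dyadic $r\in[\kappa/2,1]$ prove \eqref{vc}.

The first column of the matrix in \eqref{vc} is $(\mathbb P_n-\E)[Z1_A]$. This gives (a) for $h=0$, and the identity $G_h(\theta)=\int G_0(\theta+hte_1)g''(t)dt$ gives it for $h>0$.

The function $1\{y>\theta\trsp z\}-1\{y>\theta'^\top z\}$ is a difference of indicators of two sets in $\mathcal A$, each of probability at most $K\|\theta-\theta'\|$. This gives (b). Applying (b) to
\[
\Delta-b=\int\{G_0(hte_1)-G_0(0)\}\,g''(t)\,dt
\]
gives the second part of (c).

The derivative of $G_h$ is $-(\tau/h)(\mathbb P_n-\E)[ZZ\trsp g''((Y-\theta\trsp Z)/h)]$. Write $g''(t)=-\int_0^\infty1\{|t|\le x\}g'''(x)dx$. The slab $\{|y-\theta\trsp z|\le hx\}$ has probability at most $2Khx$. By \eqref{vc} the derivative is therefore $O_\prec((\kappa/h)^{1/2})$, which proves the first part of (c).

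Finally, let $A=\{y=\theta\trsp z\}$, so that $P(A)=0$. A subgradient differs from $-\Psi_{n,0}(\theta)$ by $\tau\mathbb P_n[Zt1_A]$ for some weights $|t_i|\le1$. The norm of this vector is at most $\tau(\mathbb P_nA)^{1/2}\|\mathbb P_nZZ\trsp1_A\|^{1/2}\prec\kappa$. This is (d). \qed

\section{Proof of Proposition \ref{prop:emp}}\label{app:emp}

By \eqref{P2}, for every $\theta$,
\begin{equation}\label{coer}
M_n(\theta)-M_n(0)\ge c_0\min(\|\theta\|,\|\theta\|^2)-\|\theta\|\sup_{\theta'}\|G_0(\theta')\|.
\end{equation}
So with high probability $\hat\theta_0$ exists, and $\hat\theta_0\prec\kappa^{1/2}$. By Lemma \ref{lem:proc}(d) and \eqref{P1},
\[
H\hat\theta_0=G_0(\hat\theta_0)+O_\prec(\kappa).
\]
Put $\tilde\theta=H^{-1}S$ and $D=G_0(\tilde\theta)-S$. We apply Lemma \ref{lem:proc}(b) as in the classical argument of Bahadur \cite{Bahadur}, and then once more to $G_0(\hat\theta_0)-G_0(\tilde\theta)$. This gives
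\begin{equation}\label{bah}
\hat\theta_0-\tilde\theta\prec\kappa^{3/4},\qquad D\prec\kappa^{3/4},\qquad H\hat\theta_0=S+D+O_\prec(\kappa^{7/8}).
\end{equation}
By \eqref{P3},
\[
\reg(\hat\theta_0)=\tfrac12\|S\|_\Gamma^2+S\trsp\Gamma D+O_\prec(\kappa^{11/8}).
\]
We have $11/8>4/3$, and $S$ and $D$ have bounded moments. It therefore suffices to prove $\E[S\trsp\Gamma D]=O(\kappa^{3/2})$.

Let $q(\theta)=Z_1\{\psi(Y_1-\theta\trsp Z_1)-\psi(Y_1)\}$, where $(Y_1,Z_1)$ is the first observation. Its mean $\bar q(\theta)$ is $C$-Lipschitz and vanishes at $0$. By exchangeability,
\[
\E[S\trsp\Gamma D]=\E\big[S\trsp\Gamma\{q(\tilde\theta)-\bar q(\tilde\theta)\}\big].
\]
Write $S=S'+s_1$ with $s_1=(Z_1\psi(Y_1)-c)/n$, and put $\theta'=H^{-1}S'$. Then $S'$ is independent of $(Y_1,Z_1)$, so $S'^\top\Gamma\{q(\theta')-\bar q(\theta')\}$ has mean zero. Moreover,
\[
\|s_1\|\le C\|Z_1\|/n,\qquad|(\tilde\theta-\theta')\trsp Z_1|\le\omega:=C\|Z_1\|^2/n.
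\]
The difference between $S\trsp\Gamma\{q(\tilde\theta)-\bar q(\tilde\theta)\}$ and the mean-zero term is therefore bounded by a constant times
\[
|S'^\top\Gamma Z_1|\,1\{|Y_1-\theta'^\top Z_1|\le\omega\}+\omega\,1\{|Y_1|\le|\theta'^\top Z_1|+\omega\}+\|s_1\|(\|S'\|+\|S\|).
\]
Integrate the first two terms over $Y_1$, using $f\le K$. In $L^2$, the variables $\omega$ and $\|s_1\|$ are $O(\kappa)$. The variables $S'^\top\Gamma Z_1$, $\theta'^\top Z_1$, $\|S'\|$ and $\|S\|$ are $O(\kappa^{1/2})$. By Cauchy--Schwarz the expectation is $O(\kappa^{3/2})$. \qed

\section{Proof of Lemma \ref{lem:pen}}\label{app:pen}

Put $N=\kappa^{1/2}+\zeta$ and $e=N\{N+h^{3/2}+(\kappa/h)^{1/2}\}$. By Lemma \ref{lem:proc}, $\Delta\prec\zeta$ and $S+\Delta\prec N$. We have $N^2\le4\zeta^2/h$, $N\le2\kappa^{1/2}+Ch^2$ and $\kappa/h^3\le\kappa^{1/10}$. Hence
\begin{equation}\label{arith}
\frac{eN}{\zeta^2}\le4\Big\{\frac Nh+h^{1/2}+\Big(\frac\kappa{h^3}\Big)^{1/2}\Big\}\le C\kappa^{\nu_0},\qquad
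\frac{(\kappa\zeta)^{1/2}N}{\zeta^2}\le2\Big(\frac\kappa{h^3}\Big)^{1/4}\le2\kappa^{\nu_0}.
\end{equation}
For $\theta,\theta'\prec N$, \eqref{P1} and Lemma \ref{lem:proc} give
\begin{align}
\Psi_{n,h}(\theta)&=S+\Delta-H\theta+O_\prec(e),\label{lin1}\\
\Psi_{n,0}(\theta)-\Psi_{n,0}(\theta')&=-H(\theta-\theta')+O_\prec\big(N^2+(\kappa\|\theta-\theta'\|)^{1/2}\big).\label{lin2}
\end{align}
We claim that
\begin{equation}\label{claim}
H\hat\theta_h=S+\Delta+O_\prec(\kappa^{\nu_0}\zeta^2/N).
\end{equation}

\textbf{Case I: \eqref{pen}.} Since $|M_n^h-M_n|\le Ch$, inequality \eqref{coer} shows that a minimizer exists with high probability and that $\hat\theta_h\prec h^{1/2}$. It solves $\Psi_{n,h}(\hat\theta_h)=0$. By \eqref{P1},
\[
H\hat\theta_h=b+G_h(\hat\theta_h)+O(\|\hat\theta_h\|^2+h^{3/2}\|\hat\theta_h\|),
\]
so $\hat\theta_h\prec N$. Now \eqref{lin1} and \eqref{arith} give \eqref{claim}.

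\textbf{Case II: \eqref{lin}.} The objective is $M_n(\theta)-\ell\trsp\theta$ with $\ell=\Psi_{n,h}(\hat\theta_0)$. By \eqref{lin1} and \eqref{bah},
\[
\ell=S+\Delta-H\hat\theta_0+O_\prec(e)=\Delta+O_\prec(\kappa^{3/4}+e).
\]
Since $\zeta\ge\kappa^{13/20}$ and $e\le C\zeta$, we get $\ell\prec\zeta$. By \eqref{coer} a minimizer exists with high probability, and $\hat\theta_h\prec N$. Put $\delta=\hat\theta_h-\hat\theta_0$. Lemma \ref{lem:proc}(d), applied at both solutions, and \eqref{lin2} give
\[
H\delta=\ell+O_\prec\big(N^2+(\kappa\|\delta\|)^{1/2}\big).
\]
It follows first that $\delta\prec\zeta$, and then that $H\hat\theta_h=S+\Delta+O_\prec(e+(\kappa\zeta)^{1/2})$. By \eqref{arith} this is \eqref{claim}.

\smallskip
Equation \eqref{out} follows from \eqref{claim} and \eqref{P3}, since $N^3\le eN$. In both cases, \eqref{claim} and \eqref{bah} give
\[
\delta=\hat\theta_h-\hat\theta_0=H^{-1}\Delta+O_\prec(\kappa^{\nu_0}\zeta).
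\]
Using $\Psi_{n,0}(\hat\theta_0)\prec\kappa$ and \eqref{lin2},
\[
M_n(\hat\theta_h)-M_n(\hat\theta_0)=-\int_0^1\delta\trsp\Psi_{n,0}(\hat\theta_0+t\delta)\,dt=\tfrac12\delta\trsp H\delta+O_\prec\big(\zeta\{N^2+(\kappa\zeta)^{1/2}\}\big).
\]
Since $\zeta\le N$, \eqref{arith} bounds the remainder by $C\kappa^{\nu_0}\zeta^2$. This proves \eqref{in}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the van Trees inequality \cite{GillLevit} with the Dirichlet eigenfunction prior of \cite{Levit,Bickel}. The $d$ parameters share one smoothness budget. This makes the bound sharp for large $d$, as in Pinsker's theorem \cite{Pinsker}.

Choose $\sigma,Q'>0$ with $Q_0+Q'<Q$ and $(Q/Q')^{1/(2s)}\le1+\varepsilon$, where $Q_0=s!/\sigma^{2s}$. Constants in this appendix may depend on $\sigma$ and $Q'$.

\subsection{A family of markets}

Fix a fully invested portfolio $w_b$ and a matrix $B$ of rank $d$ with $B\trsp1_p=0$. In this appendix we use the fixed coordinates
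\[
Y=-w_b\trsp X-\sigma\Phi^{-1}(\beta),\qquad V=B\trsp X,\qquad Z=(1,V),
\]
with $w=w_b+Bv$, $\alpha=\sigma\Phi^{-1}(\beta)+a$ and $\theta=(a,v)$. The pair $(Y,V)$ determines $X$. Up to a constant, the objective is $(1+\lambda)a+\E\rho(Y-\theta\trsp Z)$.

Under $P_0$, let $V\sim\mathcal N(0,I_d)$ and $Y\sim\mathcal N(-\sigma\Phi^{-1}(\beta),\sigma^2)$ be independent. Let $f_0$ be the density of $Y$ and put $f_*=f_0(0)$. The solution under $P_0$ is $\theta=0$.

Let $\psi_h$ be built from $g=g_s$, let $k$ be as in Sec.~\ref{sec:opt}, and set
\[
h^{2s}=\frac{\gamma_d\,d}{nQ'},\qquad r^2=\frac{Q'h^{2s-1}}{\tau^2f_*\|k\|^2}.
\]
Then $r^2/h^2\le C\kappa/h^3\le C\kappa^{1/4}$, so $r=o(h)$. Let $T$ be a smooth odd function with $0\le T'\le1$, $|T|\le2h$, and $T(x)=x$ for $|x|\le h$. For $u\in\R^d$ with $\|u\|\le r$, define
\[
\frac{dP_u}{dP_0}=1+T(u\trsp V)\psi_h(Y).
\]
This ratio is $1+O(h)$, and it has mean one because $T$ is odd.

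Let $M_u$ be the objective under $P_u$. Its Hessian satisfies
\begin{equation}\label{Hu}
\nabla^2M_u(\theta)=\tau\E_0\big[ZZ\trsp f_0(\theta\trsp Z)\{1+T(u\trsp V)\psi_h(\theta\trsp Z)\}\big]=\tau f_*I+O(\|\theta\|+r).
\end{equation}
Also $\nabla M_u(0)=O(r)$. So $M_u$ has a unique minimizer $\theta_u=(a_u,v_u)$, and $\|\theta_u\|\le Cr$.

We check that $P_u\in\cP_K(s,Q)$ for large $K$ and small $\kappa$. For $1\le j\le s$ we have $\psi_h^{(j)}(y)=\tau h^{-j}g^{(j+1)}(y/h)$, where $g''$ is the kernel with transform $(1+\xi^{2s})^{-1}$. By Plancherel's theorem, $\|g^{(s+1)}\|=\|k\|$. Differentiate the joint density $s$ times in $y$ and divide by the density of $P_0$. The result is
\[
\frac{f_0^{(s)}(Y)}{f_0(Y)}+T(u\trsp V)\psi_h^{(s)}(Y)
\]
plus terms of norm $O(h)$ in $L^2(P_0)$. The two displayed terms are orthogonal because $T$ is odd. The squared norm of the first is $Q_0$. That of the second is at most
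\[
r^2\tau^2h^{1-2s}f_*\|k\|^2(1+o(1))=Q'+o(1).
\]
Hence $J_s(P_u)\le Q_0+Q'+o(1)<Q$, and in the same way $J_2(P_u)\le C$. The conditional density and its derivative are bounded, since $|T\psi_h'|\le C$. The density of $V$ is within a factor $1+O(h)$ of the standard normal density. This gives Assumption 1 and shows that the change to the coordinates of Sec.~\ref{sec:markets} is bounded with bounded inverse. Assumption 3 then follows from \eqref{Hu}.

\subsection{Risk of the empirical solution}

The quantity $\tr(\Gamma\Omega)=\tr(H^{-1}\Omega)-\Omega_{11}/H_{11}$ is unchanged by that change of coordinates. In the present coordinates,
\[
H=\tau f_*I+O(r),\qquad\Omega\preceq\E_u[ZZ\trsp\psi^2(Y-\theta_u\trsp Z)]=\E_0[\psi^2]\,I+O(r).
\]
By Proposition \ref{prop:emp}, uniformly in $u$,
\begin{equation}\label{empu}
R_n(\hat w_0;P_u)\le\frac{d}{2n\tau f_*}\big(\E_0\psi^2+o(h)\big).
\end{equation}

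\subsection{Risk of an arbitrary rule}

Let $\hat w=w_b+B\hat v$ be a rule. Let $\tilde v$ be the projection of $\hat v$ on the ball of radius $Cr$ that contains every $v_u$. Then $\|\tilde v-v_u\|\le\min(\|\hat v-v_u\|,2Cr)$. By \eqref{Hu} and convexity,
\begin{equation}\label{quad}
R_n(\hat w;P_u)\ge\tfrac12\tau f_*(1-O(r))\,\E_u\|\tilde v-v_u\|^2.
\end{equation}
By the implicit function theorem, $u\mapsto\theta_u$ is continuously differentiable, with derivative
\[
\nabla^2M_u(\theta_u)^{-1}\,\E_0\big[ZV\trsp T'(u\trsp V)\psi_h(Y)\psi(Y-\theta_u\trsp Z)\big].
\]
Replacing $\psi(Y-\theta_u\trsp Z)$ by $\psi(Y)$ changes the expectation by $O(r)$ in operator norm. So does replacing $T'$ by $1$, because $P_0(|u\trsp V|>h)\le2\exp(-c_0\kappa^{-1/4})$. With $m=\E_0[\psi_h\psi]$, which is bounded away from zero, we obtain
\[
\operatorname{div}_uv_u=d\Big(\frac{m}{\tau f_*}+O(r)\Big).
\]
The trace of the Fisher information of one observation is
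\[
\E_0\Big[\frac{\|V\|^2\,T'(u\trsp V)^2\,\psi_h^2(Y)}{1+T(u\trsp V)\psi_h(Y)}\Big]\le d\,\big(\E_0\psi_h^2+O(r)\big).
\]

Let the prior density $\Pi$ be the square of the normalized first Dirichlet eigenfunction of the ball $\{\|u\|\le r\}$. It vanishes on the boundary, and
\[
\int\frac{\|\nabla\Pi\|^2}{\Pi}=\frac{4j_d^2}{r^2}=nd\,\iota,\qquad\text{where}\quad\iota=\frac{\gamma_dd}{nr^2}=\tau^2f_*h\|k\|^2.
\]
Let $\mathcal S$ be the gradient in $u$ of the logarithm of the joint density of $u$ and the sample. Integration by parts gives $\E[(\tilde v-v_u)\trsp\mathcal S]=\E\operatorname{div}_uv_u$. Also $\E\|\mathcal S\|^2\le nd(\E_0\psi_h^2+\iota+O(r))$. By Cauchy--Schwarz and \eqref{quad},
\[
\int R_n(\hat w;P_u)\Pi(u)du\ge\frac{d}{2n\tau f_*}\Big(\frac{m^2}{\E_0\psi_h^2+\iota}-O(r)\Big)
\ge\frac{d}{2n\tau f_*}\big(2m-\E_0\psi_h^2-\iota-o(h)\big),
\]
where we used $m^2/x\ge2m-x$ for $x>0$.

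Subtract this from \eqref{empu}. Since $\E_0(\psi-\psi_h)^2=\tau^2f_*h(\|g'\|^2+O(h))$, identity \eqref{planch} gives
\[
\cG_n(\hat w;s,Q,K)\le\frac{d}{2n\tau f_*}\big(\E_0(\psi-\psi_h)^2+\iota+o(h)\big)=\frac{\tau dh}{2n}\,(C_s+o(1)).
\]
The error terms do not depend on the rule. Finally, $h\le(1+\varepsilon)\gamma_d^{1/(2s)}h_s$. \qed

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

Take $\nu=1/(2\bar s+1)$. For $j=(s,h)\in\mathcal J$, write $\hat\theta_j,\Delta_j,b_j,\zeta_j$ for the corresponding quantities, and put
\[
D_j=M_n(\hat\theta_j)-M_n(\hat\theta_0)\ge0,\qquad A_j=\frac{\tau C_sdh}{n},\qquad W_j=S\trsp\Gamma\Delta_j-\E[S\trsp\Gamma\Delta_j].
\]
The criterion \eqref{crit} is $\mathrm{crit}_j=D_j-A_j+\epsilon_n(D_j+A_j)$. By \eqref{in} and Lemma \ref{lem:proc}(c),
\begin{equation}\label{self}
\zeta_j^2\prec D_j+A_j.
\end{equation}

We first bound $W_j$. Write $S=n^{-1}\sum_ix_i$ and $\Delta_j=b_j+n^{-1}\sum_iy_i$, where the pairs $(x_i,y_i)$ are iid and centered. We have
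\[
Cov(x_1)\preceq CI,\qquad\E\|y_1\|^2\le Cph,\qquad\E[\|x_1\|^2\|y_1\|^2]\le Cp^2h.
\]
Split $S\trsp\Gamma\Delta_j$ into its linear, off-diagonal and diagonal parts. This gives
\[
\E W_j^2\le C\Big(\frac{\|b_j\|^2}{n}+\frac{ph}{n^2}+\frac{p^2h}{n^3}\Big)\le\frac{C\zeta_j^2}{n}.
\]
Let $U=\sum_{j\in\mathcal J}W_j^2/(\kappa^{1/24}\zeta_j^2)$, so that $|W_j|\le\kappa^{1/24}\zeta_j^2+U$ for every $j$. The condition $p\ge n^{1/4}$ gives $1/n\le\kappa^{4/3}$, and $|\mathcal J|\le C\log^2(1/\kappa)$. Therefore
\[
\E U\le C\kappa^{31/24}\log^2(1/\kappa)=o(\kappa^{5/4}).
\]

Now combine \eqref{out}, \eqref{in} and \eqref{mom} with $\Gamma\preceq H^{-1}$. Each error term other than $U$ is $O_\prec(\kappa^{\nu_0}\zeta_j^2)$. By \eqref{self}, their sum is at most $\epsilon_n(D_j+A_j)$ with high probability. So, with probability at least $1-\kappa^{10}$, for all $j$ simultaneously,
\[
\reg(\hat\theta_j)\le\tfrac12\|S\|_\Gamma^2+\mathrm{crit}_j+U.
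\]
For the selected index, we may replace $\mathrm{crit}_j$ on the right by its value at any other index.

Let $P\in\cP_K(s,Q)$, and take the nonrandom index $j=(s,h)$ whose bandwidth is closest to $h_s$. Then $h/h_s\to1$ and $A_j=(2+o(1))\cG_n^*(s,Q)$. By \eqref{bias}, $\zeta_j^2\le CA_j$. By \eqref{mom}, \eqref{bias} and \eqref{planch}, and since $p/d\to1$,
\[
\E\|\Delta_j\|^2_{H^{-1}}\le\frac{\tau dh}{n}\big(\|k\|^2+\|g_s'\|^2+o(1)\big)=(1+o(1))A_j.
\]
Substitute \eqref{in} for $D_j$ and take expectations, treating the exceptional event as in Proposition \ref{prop:second}. We get
\[
R_n(\hat w^{\rm ad};P)\le\frac{\tr(\Gamma\Omega)}{2n}-\big(\tfrac12-o(1)\big)A_j+o(\kappa^{5/4}).
\]
Since $A_j\ge c_0\kappa^{5/4}$, Proposition \ref{prop:emp} completes the proof. \qed

\end{document}
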